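\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}

\title{Identifying Self-sufficient Independent Components\\ by Comparing Two Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study why self-sufficient Independent Component Analysis (SICA) identifies its sources under non-linear mixing. The existing proof, due to \citet{liu2025}, differentiates the recovered log-density across time and solves the resulting equations for the Jacobians by joint diagonalization. We give a shorter proof of the full theorem that needs neither step. By the intermediate value theorem, the context of any two sources can be changed without changing a given recovered signal. The likelihood ratio of the two contexts then shows that this signal controls at most one of the two sources. The same argument extends the theorem from diffeomorphisms to arbitrary homeomorphisms.
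\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA) asks when source signals can be recovered from an unknown invertible mixture. Independence is enough for linear mixtures of non-Gaussian sources \citep{comon1994}, but not for non-linear mixtures \citep{hyvarinen1999}. Temporal structure can make up the difference \citep{hyvarinen2016,hyvarinen2017,halva2021,schell2023}.

Self-sufficient ICA (SICA), introduced by \citet{liu2025}, uses this structure through masked prediction: a signal is self-sufficient if the other signals do not help to fill in its missing value. Liu proves that this property determines the sources up to a permutation and component-wise transformations, as long as their temporal dependences are distinct enough. That proof selects regular versions of the recovered conditional densities and applies the chain rule at two time points. This gives a family of matrix equations in two Jacobians, which a uniqueness lemma for joint diagonalization then solves.

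We prove the same statement (Theorem~\ref{thm.ident}) from one observation: two sources span a plane, whereas a recovered signal is a single number. Some displacement in the plane is therefore invisible to that signal. Making this displacement in the context gives a linear relation between just two vectors, and these are independent by assumption. The proof uses no chain rule, no matrix algebra and no regularity of the recovered conditionals. Derivatives of the mixing and de-mixing functions appear only in a change-of-variables factor, which cancels. As a result, the theorem remains true when these functions are not differentiable (Theorem~\ref{thm.homeo}).

\section{From Self-sufficiency to Identifiability}

\textbf{Notations}: Bold letters are random, and italic letters are their values. We write $[d]:=\{1,\dots,d\}$. A map $\R^d\to\R^d$ acts on a matrix with $d$ rows column by column. Identities between densities are only assumed to hold almost everywhere.

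\subsection{Sequence SICA}

The sources form a random matrix $\bS\in\R^{d\times T}$ with columns $\bs_1,\dots,\bs_T$ and entries $\bs_{i,t'}$. Fix a time $t\in[T]$. The \emph{context} $\bU_t$ consists of the columns of $\bS$ other than $\bs_t$, which keep their time labels. Its $i$-th row is $\bu_{i,t}$. The sources are \emph{self-sufficient at time $t$} if
\begin{equation}\label{eq.source}
 p(\bs_t\mid\bU_t)=\prod_{i=1}^d p(\bs_{i,t}\mid\bu_{i,t}).
\end{equation}
At each time $t'\in[T]$, a mixing function $f$ produces the observation $\bx_{t'}=f(\bs_{t'})$, and a de-mixing function $g$ produces $\bz_{t'}=g(\bx_{t'})$. The recovered matrix $\bZ=[\bz_1,\dots,\bz_T]$ has context $\bC_t$ with rows $\bc_{i,t}$. SICA looks for a $g$ such that
\begin{equation}\label{eq.recovered}
 p(\bz_t\mid\bC_t)=\prod_{i=1}^d p(\bz_{i,t}\mid\bc_{i,t}).
\end{equation}

\subsection{Identifiability}

Write $a_i(r,u):=\log p(\bs_{i,t}=r\mid\bu_{i,t}=u)$. The next two statements are Assumption~2.2 and Theorem~2.3 of \citet{liu2025}, in our notation.

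\begin{assumption}\label{ass.cross}
Each $s\in\R^d$ admits a point $s'\in\R^d$, times $t_1,\dots,t_N\neq t$ and context values $U^{(1)},\dots,U^{(N)}$ with the following properties. The column of $U^{(n)}$ at time $t_n$ is $s'$, and the vectors
\[
 \omega_i:=\Bigl(\frac{\partial^2a_i}{\partial r\,\partial u_{t_n}}\bigl(s_i,u_i^{(n)}\bigr)\Bigr)_{n=1}^N\in\R^N,\qquad i\in[d],
\]
are nonzero and pairwise linearly independent. Here $u_i^{(n)}$ is the $i$-th row of $U^{(n)}$.
\end{assumption}

\begin{theorem}[Identifiability of SICA]\label{thm.ident}
Suppose that the density of $\bS$ is positive and continuous, that the conditionals $p(\bs_{i,t}\mid\bu_{i,t})$ are positive and $C^2$, and that \eqref{eq.source} and Assumption~\ref{ass.cross} hold. If $f$ and $g$ are $C^1$ diffeomorphisms of $\R^d$ for which \eqref{eq.recovered} holds, then
\[
 \bs_{i,t'}=\kappa_i\bigl(\bz_{\sigma(i),t'}\bigr),\qquad i\in[d],\ t'\in[T],
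\]
for some permutation $\sigma$ of $[d]$ and some $C^1$ diffeomorphisms $\kappa_i$ of $\R$.
\end{theorem}

The proof (Appendix~\ref{app.ident}) compares two contexts. Take a recovered signal $j$ and two sources $i,l$. There is a small $v\neq0$, supported on the coordinates $i$ and $l$, such that the source values $s'+v$ and $s'-v$ give the same value of signal $j$. Place these two values in the context. By \eqref{eq.recovered}, the likelihood ratio of the two resulting contexts does not depend on $z_j$. Now suppose that a small move of $z_j$ shifts the sources by $\Delta$. Computing the same ratio from \eqref{eq.source} gives
\[
 \Delta_i\,v_i\,\bar\omega_i+\Delta_l\,v_l\,\bar\omega_l=0,
\]
with $\bar\omega_i,\bar\omega_l$ close to $\omega_i,\omega_l$. Both coefficients must vanish, so one of the two sources has not moved. Hence each recovered signal controls just one source.

\section{Identifiability under Continuous Mixing}

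Invertible networks with leaky-ReLU activations are homeomorphisms, but generally not diffeomorphisms, so Theorem~\ref{thm.ident} does not cover them. The argument above does. Since $\bZ$ need not have a density under a general homeomorphism, we state self-sufficiency in terms of conditional laws.

\begin{theorem}\label{thm.homeo}
Let $\bS$ be as in Theorem~\ref{thm.ident}, and let $f$ and $g$ be homeomorphisms of $\R^d$. Suppose that the conditional law of $\bz_t$ given $\bC_t$ is almost surely the product of the conditional laws of $\bz_{i,t}$ given $\bc_{i,t}$. Then the conclusion of Theorem~\ref{thm.ident} holds, with homeomorphisms $\kappa_i$.
\end{theorem}

The only change in the proof is the reference measure for the densities (Appendix~\ref{app.homeo}). Both proofs treat one pair of sources at a time, so the choices of $s'$, $N$, $t_n$ and $U^{(n)}$ in Assumption~\ref{ass.cross} may also depend on the pair.

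\section{Related Work}

The closest work is the original proof \citep[Appendix~A.4]{liu2025}. With $k:=(g\circ f)^{-1}$, it shows that the matrices
\[
 J_k(z)^\top\operatorname{diag}(\omega_{1,n},\dots,\omega_{d,n})\,J_k(z'),\qquad n\in[N],
\]
are diagonal, where $J_k$ is the Jacobian, $k(z)=s$ and $k(z')=s'$. It then proves and applies a joint diagonalization lemma. The cross-derivative method behind these equations comes from \citet{hyvarinen2017}, and was developed under other hypotheses by \citet{halva2021} and \citet{schell2023}, always for differentiable mixing. Our equation \eqref{eq.key} is a finite-difference counterpart of a linear combination of these equations. What is new is the choice of a displacement that involves only two sources and stays in a level set of one recovered signal. This choice replaces the lemma and makes the Jacobians unnecessary. Our last step, which passes from local to global by connectedness, adapts Liu's last step.

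The other ingredients are standard. Cancelling the change-of-variables factor between two conditioning values is the device of \citet{hyvarinen2016}, also used by \citet{hyvarinen2019} and \citet{khemakhem2020}. The double difference in \eqref{eq.key} is a log odds ratio, and its relation to the mixed derivative of a log-density underlies the local dependence function of \citet{holland1987}. The vanishing of an odd continuous function on a circle is the one-dimensional case of the Borsuk--Ulam theorem \citep{borsuk1933}.

Identifiability without smooth mixing is known for piecewise affine maps with Gaussian mixture sources \citep{kivva2022,wu2026}. Theorem~\ref{thm.homeo} relies on temporal dependence instead, and places no parametric restriction on the maps or the sources. We are not aware of an earlier proof of it.

\section{Conclusions}

We proved the identifiability of SICA from a likelihood ratio and the intermediate value theorem, and extended it to homeomorphisms. The argument still needs continuous cross-derivatives of the source conditionals, and we do not claim that Assumption~\ref{ass.cross} is necessary. It concerns exact solutions of \eqref{eq.recovered} and does not address the de-mixing flows that \citet{liu2025} uses to find them.

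\subsection*{AI use statement}

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm.ident}}\label{app.ident}

Put $h:=g\circ f$ and $k:=h^{-1}$, so that $\bZ=h(\bS)$. For a context value $U$ with rows $u_m$, put $A(s,U):=\sum_m a_m(s_m,u_m)$. By \eqref{eq.source}, $e^{A}$ is the conditional density of $\bs_t$ given $\bU_t$.

\begin{lemma}[Likelihood ratio]\label{lem.ratio}
If $h(U)$ and $h(\tilde U)$ have the same $j$-th row, then $L(z):=A(k(z),\tilde U)-A(k(z),U)$ does not depend on $z_j$.
\end{lemma}

\begin{proof}
Let $C:=h(U)$ and $\tilde C:=h(\tilde U)$. Conditioning on $\bC_t=C$ is conditioning on $\bU_t=U$, so $p(z\mid C)=e^{A(k(z),U)}w(z)$, where $w:=|\det J_k|>0$ is the same for every context. By \eqref{eq.recovered},
\[
 e^{L(z)}=\frac{p(z\mid\tilde C)}{p(z\mid C)}=\prod_{m=1}^d\frac{p(z_m\mid\tilde c_m)}{p(z_m\mid c_m)},
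\]
and the factor $m=j$ equals one. So if $z$ and $\tilde z$ differ only in coordinate $j$, then $L(z)=L(\tilde z)$, provided that \eqref{eq.recovered} holds at the four points of $\{z,\tilde z\}\times\{C,\tilde C\}$. These points are coordinate projections of the tuple consisting of $z$, $\tilde z_j$, $C$ and the rows $\tilde c_m$, $m\neq j$. By Fubini's theorem, the proviso holds for almost every tuple. Since $L(z)-L(\tilde z)$ is continuous in the tuple, it vanishes for all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.ident}]
Fix $j\in[d]$. Call source $i$ \emph{frozen} at $z^\circ\in\R^d$ if, on some neighborhood of $z^\circ$, changing only $z_j$ never changes $k_i(z)$. Steps 1 and 2 show that, of any two sources $i\neq l$, one is frozen at $z^\circ$.

\medskip\noindent\emph{Step 1: a displacement that signal $j$ cannot see.}
Apply Assumption~\ref{ass.cross} at $s^\circ:=k(z^\circ)$. Let $\omega_m(r,\theta)$ be the vector $\omega_m$ evaluated with $r$ in place of $s^\circ_m$ and $s'_m+\theta$ in place of $s'_m$. Take closed balls $B_i$ and $B_l$ around $\omega_i$ and $\omega_l$, so small that every vector of $B_i$ is linearly independent of every vector of $B_l$. By continuity, there is $\delta>0$ such that
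\[
 \omega_m(r,\theta)\in B_m\qquad\text{for } |r-s^\circ_m|\le\delta,\ \ |\theta|\le\delta,\ \ m\in\{i,l\}.
\]
The vectors $v\in\R^d$ of length $\delta$ supported on $\{i,l\}$ form a circle. On it, the continuous function $h_j(s'+v)-h_j(s'-v)$ is odd, so by the intermediate value theorem there is a $v$ with
\begin{equation}\label{eq.antipodal}
 h_j(s'+v)=h_j(s'-v).
\end{equation}
Exchanging $i$ and $l$ if necessary, we may assume that $v_i\neq0$.

\medskip\noindent\emph{Step 2: source $i$ is frozen.}
Let $U^{(n)}_\pm$ be $U^{(n)}$ with its column at time $t_n$ replaced by $s'\pm v$. By \eqref{eq.antipodal} and Lemma~\ref{lem.ratio}, the function
\[
 L_n(z):=A\bigl(k(z),U^{(n)}_+\bigr)-A\bigl(k(z),U^{(n)}_-\bigr)
\]
does not depend on $z_j$. Let $z,\tilde z$ differ only in coordinate $j$, and let them be so close to $z^\circ$ that $s:=k(z)$ and $\tilde s:=k(\tilde z)$ lie within $\delta$ of $s^\circ$. The fundamental theorem of calculus, applied to each $a_m$, gives
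\begin{equation}\label{eq.key}
\begin{aligned}
 0=\bigl(L_n(\tilde z)-L_n(z)\bigr)_{n=1}^N
 &=\sum_{m=1}^d\int_{s_m}^{\tilde s_m}\!\!\int_{-v_m}^{v_m}\omega_m(r,\theta)\,d\theta\,dr\\
 &=2(\tilde s_i-s_i)\,v_i\,\bar\omega_i+2(\tilde s_l-s_l)\,v_l\,\bar\omega_l .
\end{aligned}
\end{equation}
Here $\bar\omega_m\in B_m$ is the mean of the integrand over its rectangle, or $\omega_m$ if the rectangle is degenerate. Since $\bar\omega_i$ and $\bar\omega_l$ are linearly independent and $v_i\neq0$, we get $\tilde s_i=s_i$.

\medskip\noindent\emph{Step 3: from local to global.}
At each $z^\circ$, at most one source is not frozen. Since $k$ is injective, exactly one is not. The others stay frozen at nearby points, so the exceptional index is locally constant. As $\R^d$ is connected, it is a constant $\tau(j)$. For $i\neq\tau(j)$, the function $k_i$ is locally constant, hence constant, on every line parallel to the $j$-th axis.

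Now let $j$ vary. Each $k_i$ depends only on those $z_j$ with $\tau(j)=i$. Since $k$ is onto, no $k_i$ is constant, so $\tau:[d]\to[d]$ is onto and hence a permutation. With $\sigma:=\tau^{-1}$, we have $k_i(z)=\kappa_i(z_{\sigma(i)})$ and $h_{\sigma(i)}(s)=\kappa_i^{-1}(s_i)$ for bijections $\kappa_i$ of $\R$. These formulas show that $\kappa_i$ and $\kappa_i^{-1}$ are as regular as $k$ and $h$. The theorem follows because $\bs_{t'}=k(\bz_{t'})$ for every $t'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.homeo}}\label{app.homeo}

\begin{proof}
Apart from Lemma~\ref{lem.ratio}, Steps 1--3 use only that $h$ and $k$ are continuous and inverse to each other. It therefore suffices to prove the lemma in this setting.

The conditional law of $\bz_t$ given $\bC_t=C$ is the image $\mu_C$ of $e^{A(s,k(C))}\,ds$ under $h$. By hypothesis, there is a $C^\circ$ for which $\nu:=\mu_{C^\circ}$ is a product $\nu_1\otimes\dots\otimes\nu_d$. The measure $\nu$ has the same null sets as the image of Lebesgue measure under $h$. Hence every $\nu_m$ has full support, and $\bZ$ has a positive density with respect to $\nu^{\otimes T}$, which is a product measure over the $dT$ entries.

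Take all densities of the recovered signals with respect to the measures $\nu_m$. The hypothesis then becomes \eqref{eq.recovered}, and
\[
 p(z\mid C)=e^{A(k(z),k(C))}w(z),\qquad w(z):=e^{-A(k(z),k(C^\circ))}>0 .
\]
The proof of Lemma~\ref{lem.ratio} now applies with this $w$. Indeed, Fubini's theorem holds for products of the $\nu_m$, and a continuous function that vanishes almost everywhere for a measure of full support vanishes everywhere.
\end{proof}

\end{document}
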